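# Near-Optimal $L_1$ Recovery of Nearly Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank model matrices can be learned efficiently, in $L_1$ distance, from a linear number of samples. The matrices met in applications, however, are only close to low rank. Even when such a matrix is fully observed, known polynomial-time algorithms guarantee only an error about $\sqrt r$ times that of the best rank-$r$ matrix.

We remove this factor. For every matrix, a deterministic polynomial-time algorithm finds an approximation of rank $O(r^2/\epsilon^2)$ whose entrywise $L_1$ error is at most $1+\epsilon$ times the best rank-$r$ error. With a larger polynomial rank, a randomized algorithm achieves the same factor for every symmetric convex loss of polynomial growth.

We then consider a number of samples linear in the dimension. In collaborative filtering, the best rank-$r$ error can still be approached. For distribution matrices we efficiently achieve its square root, and show that under the Kesten–Stigum conjecture a polynomial loss is unavoidable.

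## 1 Introduction

### 1.1 Motivation

Latent-variable models explain a large table of pairwise interactions by a few hidden features. Jain and Orlitsky [JO20] showed that in five such models, a $k\times k$ matrix of rank $r$ can be learned efficiently to normalized $L_1$ error $\epsilon$ from $O(\frac{kr}{\epsilon^2}\log^2\frac r\epsilon)$ observations. Their guarantee requires the rank to be at most $r$, while the applications that motivate it have this property only approximately. We consider three ways of observing an arbitrary matrix.

**Fully observed matrices.** A table of measurements is available, but some entries are grossly wrong. A single outlier can ruin a least-squares fit, which is why one minimizes the $L_1$ error instead [KK05, SWZ17].

**Collaborative filtering.** User $i$ gives item $j$ a rating $A_{ij}\in[0,1]$, and each rating is reported independently with a known probability $p$. A few features explain most, but not all, of the ratings.

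**Distribution matrices.** We see independent word–document pairs drawn from a distribution $P$ over $[k]\times[k]$. A few topics account for most, but not all, of its mass.

### 1.2 Unified formulation

In each setting we assume nothing about the matrix and compete with its best rank-$r$ approximation,
$$\mathrm{OPT}_r(A):=\min_{\operatorname{rank}B\le r}\|A-B\|_1,\qquad \|A\|_1:=\sum_{i,j}|A_{ij}|.$$
In collaborative filtering the minimum is over matrices with entries in $[0,1]$. For distribution matrices it is over distributions. As in [JO20], the sample size in collaborative filtering is the expected observed mass $p\|A\|_1$.

Padding with zeros reduces rectangular matrices to square ones. We take $k\ge2$ and $0<\epsilon\le1/2$.

### 1.3 Overview of the background, main results and techniques

Computing $\mathrm{OPT}_r(A)$ is NP-hard already for $r=1$ [GV18]. Much of the literature therefore lets the output have rank $\mathrm{poly}(r,\log k)$.

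To our knowledge, the best polynomial-time approximation factor with this freedom is $\tilde O(\sqrt r)$, due to Mahankali and Woodruff [MW21]. Their algorithm selects columns of $A$, and for that approach the factor is essentially optimal. The known algorithms with factor $1+\epsilon$, or with any constant factor, take time exponential in $r$.

Our main result achieves the factor $1+\epsilon$ in polynomial time.

**Theorem 1.** *There is a constant $C$ such that for all $A\in\mathbb R^{k\times k}$ and all integers $r,t\ge1$, the deterministic algorithm Reweighted Fit runs in polynomial time and returns a matrix $B$ of rank at most $2r+t$ with*
$$\|A-B\|_1\le\Big(1+\frac{Cr}{\sqrt t}\Big)\mathrm{OPT}_r(A).$$
*In particular, rank $O(r^2/\epsilon^2)$ suffices for the factor $1+\epsilon$.*

The error is purely multiplicative. The rank does not depend on the dimension, the magnitude of the entries, or the coherence of $A$. At the other end of the tradeoff, $t=r$ gives the factor $O(\sqrt r)$ with rank $3r$.

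The phenomenon extends beyond $L_1$. Call a loss $g$ *admissible* if it is even, convex and efficiently computable, vanishes exactly at $0$, and satisfies $g(\lambda x)\le\lambda^ag(x)$ for some constant $a$ and all $\lambda\ge1$. Examples are $|x|^a$ for $a\ge1$ and the Huber loss. Let $L_g(A):=\sum_{i,j}g(A_{ij})$.

**Theorem 2.** *For every admissible $g$ there is a randomized polynomial-time algorithm that, given $A$, $r$ and $\epsilon$, returns a matrix $B$ of rank $\mathrm{poly}(r,\log k,1/\epsilon)$ such that with probability at least $1-1/k$,*
$$L_g(A-B)\le(1+\epsilon)\min_{\operatorname{rank}B^*\le r}L_g(A-B^*).$$

We next turn to a number of samples linear in $k$.

**Theorem 3.** *There is a constant $C$ for which the following hold.*

*(a) In collaborative filtering, if $p\|A\|_1\ge Ckr^2/\epsilon^5$, then a polynomial-time estimator $B$ satisfies, with probability at least $0.9$,*
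$$\|A-B\|_1\le\mathrm{OPT}_r(A)+\epsilon\|A\|_1.$$

*(b) Given $Ckr^2/\epsilon^{12}$ samples from any distribution matrix $P$, a polynomial-time estimator $Q$ satisfies, with probability at least $1-e^{-k}$,*
$$\|P-Q\|_1\le C\sqrt{\mathrm{OPT}_r(P)}+\epsilon.$$
*With unlimited time, the same samples suffice for error $C\,\mathrm{OPT}_r(P)+\epsilon$.*

Part (b) tolerates a constant amount of misspecification, independent of $r$. It also leaves a gap between efficient and inefficient estimators. We show that such a gap follows from the standard hardness conjecture of community detection [DKMZ11, Abb18], which we state in bipartite sampling form.

**Kesten–Stigum conjecture.** Fix a finite label set and a symmetric kernel $K\ge1/2$ on it whose rows have average $1$. Let $\lambda$ be the second singular value of the operator $f\mapsto\mathbb E_yK(\cdot,y)f(y)$, where $y$ is uniform. Fix $d$ with $d\lambda^2<1$. Draw independent uniform hidden labels $x_1,\dots,x_k,y_1,\dots,y_k$, and let $P_{ij}\propto K(x_i,y_j)$. Then no polynomial-time test distinguishes $dk$ samples of $P$ from $dk$ uniform samples with error probability tending to $0$ as $k\to\infty$.

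**Theorem 4.** *Assume the Kesten–Stigum conjecture. For every $c>0$ there is a $\gamma>0$ such that the following is impossible for every $C$. A polynomial-time algorithm, given $r$, $\epsilon$ and $k(r/\epsilon)^c$ samples from an arbitrary distribution matrix $P$, returns a distribution $Q$ satisfying*
$$\|P-Q\|_1\le C\,\mathrm{OPT}_r(P)^{1-\gamma}+\epsilon$$
*with probability tending to $1$ as $k\to\infty$.*

Our starting point is the row and column regularization of [JO20]. If the weights dominate the row and column norms of the optimal error matrix, then the optimal approximation lies in a small nuclear-norm ball around a truncated SVD. We can minimize the $L_1$ error over this ball, and every point of the ball is $L_1$-close to a low-rank matrix.

The required weights are unknown, so we start with small weights and raise them. Whenever the algorithm cannot proceed, it finds an increment of which a constant fraction lands on rows and columns that need more weight.

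### 1.4 Implications of the results and related work

Song, Woodruff and Zhong [SWZ17] gave a $\mathrm{poly}(r)\log k$ approximation of rank exactly $r$. Chierichetti et al. [CGK+17] obtained the factor $O(r)$ with $O(r\log k)$ columns.

The factor $1+\epsilon$ was reached in time $k^{\mathrm{poly}(r/\epsilon)}$ by Ban et al. [BBB+19], and in time $2^{\mathrm{poly}(r/\epsilon)}+\mathrm{poly}(k)$ with rank $3r$ in [MW21]. For the losses $|x|^a$ with $1<a<2$, [BBB+19] also showed that a constant factor at rank exactly $r$ requires time $2^{r^{\Omega(1)}}$, under the small-set expansion and exponential time hypotheses. Some increase in rank is therefore needed in Theorem 2.

For general losses, the earlier factors are polynomial in $r$ [SWZ19, WY23]. Our proof of Theorem 2 takes its initial approximation from [CGK+17, SWZ19]. It follows [MW21] in applying an additive guarantee to the residual.

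Combining the $L_1$ loss with the nuclear norm is the basis of robust PCA [CLMW11], whose guarantees require incoherence and sparse errors. The weighted nuclear norm appears in [SS10], and the max-norm generalization bound that we use is from [SS05]. Our weight updates are related to the row deletion of [JO20], to filtering in robust statistics [DKK+16], and to the local-ratio method [BE85].

Other work since [JO20] includes the estimation of low-rank probability tensors [TCK+26] and completion without incoherence under Frobenius-bounded noise [KLL+23]. Low-degree evidence for the Kesten–Stigum conjecture appears in [HS17].

Theorems 1–3 are unconditional. We do not know whether their $r^2$ can be replaced by $r$. We also do not determine the best exponent of $\mathrm{OPT}$ between Theorems 3(b) and 4.

### 1.5 Arrangement of the paper

Section 2 introduces the regularization. Section 3 shows how the spectrum reveals missing weight. Section 4 describes the algorithms. The appendices contain the pseudo-code and all proofs.

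## 2 Preliminaries

### 2.1 Notation

The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. Its spectral, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$.

A *line* is a row or a column. The vector $\ell(X)\in\mathbb R^{2k}$ lists the $L_1$ norms of the lines of $X$. For a nonnegative vector $w$ indexed by lines, $w(S)$ is its sum over $S$ and $|w|$ is its total. Thus $|\ell(X)|=2\|X\|_1$. Vector inequalities are coordinatewise.

Let $\mathcal K(b)$ be the set of matrices $K_{ij}=\langle x_i,y_j\rangle$ with all $\|x_i\|^2,\|y_j\|^2\le b$. This is the ball of radius $b$ in the max-norm, and it has a semidefinite description.

As is customary, we treat an SVD as an exact operation of polynomial cost. Convex programs are solved by the ellipsoid method, which returns a feasible point whose value is within a stated tolerance of the optimum.

### 2.2 A unified framework

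For positive line weights $w$, let $D_1,D_2$ be the diagonal matrices of row and column weights. Following [JO20], define the *regularized* matrix
$$R(X,w):=D_1^{-1/2}XD_2^{-1/2}.$$
Let $X^{(t,w)}$ be the matrix whose regularization is the $t$-truncated SVD of $R(X,w)$. Parts (a) and (b) of the next lemma are essentially in [JO20].

**Lemma 5.**

*(a) If $\ell(X)\le cw$, then $\|R(X,w)\|\le c$.*

*(b) $\|X\|_1\le\frac{|w|}2\|R(X,w)\|_F$.*

*(c) If $\|R(X,w)\|_*\le\nu$, then $\|X-X^{(t,w)}\|_1\le|w|\nu/(2\sqrt t)$.*

*(d) Raising weights or zeroing lines increases no singular value of $R(X,w)$.*

Theorems 2 and 3 use the following consequence.

**Lemma 6.** *Let $u,v$ be positive probability vectors on the rows and columns of a possibly rectangular matrix $X$. Suppose that $X$ has rank at most $\rho$ and $\ell(X)\le c\,(u,v)$. For every $\delta>0$, we can zero rows of $u$-mass at most $\delta$ and columns of $v$-mass at most $\delta$ so that the result has entries $u_iv_jK_{ij}$ with $K\in\mathcal K(c\rho/\delta)$.*

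## 3 Spectrum of the regularized matrix

For Theorem 1, fix an optimal rank-$r$ matrix $B^*$, and let
$$E:=A-B^*,\qquad e:=\ell(E),\qquad \mathrm{OPT}:=\|E\|_1.$$
Given weights $w$, let $S_w:=\{i:w_i<e_i\}$ be the set of *underweighted* lines. The algorithm does not know this set. Write $X^\circ$ for the matrix $X$ with the lines of $S_w$ zeroed. By Lemma 5(a),
$$\|R(E^\circ,w)\|\le1.\tag{1}$$

The *profile* of a pair $u,v$ of unit singular vectors is the probability vector that gives mass $u(i)^2/2$ to row $i$ and mass $v(j)^2/2$ to column $j$.

By (1), the matrix $R(A^\circ,w)$ has at most $r$ singular values above $1$. The next lemma shows that any substantial excess in $R(A,w)$ points to the underweighted lines.

**Lemma 7.** *Suppose $R(A,w)$ has exactly $m$ singular values above $2$, where $m\ge2r$. Let $\pi$ be the average of their profiles. Then $\pi(S_w)\ge1/64$.*

Let $\beta:=1/(256k)$. For a vector $\pi\ge0$ with $1/2\le|\pi|\le1$, a *step along $\pi$* is the update
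$$w\leftarrow w+\beta|w|\pi.$$
The step is *safe* if, before the update, $|w|<3\,\mathrm{OPT}$ or $\pi(S_w)\ge1/64$.

**Lemma 8.** *If initially $|w|\le\mathrm{OPT}$, then after any number of safe steps, $|w|\le264\,\mathrm{OPT}$.*

## 4 Recovery algorithms

### 4.1 Description of Reweighted Fit

The algorithm finds weights $w$, a matrix $B_0$ of rank at most $2r$, and a correction $\widehat\Delta$ that meet three objectives:

**(i)** $|w|=O(\mathrm{OPT})$.

**(ii)** $\|R(\widehat\Delta,w)\|_*=O(r)$.

**(iii)** $\|A-B_0-\widehat\Delta\|_1\le\mathrm{OPT}$, up to the solver's tolerance.

It returns $B_0+\widehat\Delta^{(t,w)}$, and Lemma 5(c) then gives Theorem 1.

The first phase steps along the vector of Lemma 7 until fewer than $2r$ singular values exceed $2$. It then fixes $B_0:=A^{(2r,w)}$. Weights only grow afterwards, so by Lemma 5(d), from then on
$$\|R(A-B_0,w)\|\le2.\tag{2}$$

The remaining phases use the convex program
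$$\mathrm{Fit}(w,\nu):\qquad\text{minimize }\|A-B_0-\Delta\|_1\quad\text{subject to }\|R(\Delta,w)\|_*\le\nu.$$
To bound its value, we keep the current solution on the underweighted lines and use $B^*$ elsewhere.

**Lemma 9.** *Assume (2). For any $\Delta$, let $Z:=A-B_0-\Delta$ and*
$$\Delta':=\Delta-\Delta^\circ+(B^*-B_0)^\circ.$$
*Then*
$$\|R(\Delta',w)\|_*\le\|R(\Delta-\Delta^\circ,w)\|_*+9r,$$
$$\|A-B_0-\Delta'\|_1\le\|E^\circ\|_1+\sum_{i\in S_w}\ell_i(Z).$$

Hence if the program's value is large, then either its solution or its residual has substantial mass on the underweighted lines. The second phase raises the weights along both, until the residual is at most $|w|$.

The third phase adds twice the residual's line norms to $w$. On every line that is still underweighted, the current solution now has at most half the error of $B^*$. One more fit therefore achieves Objective (iii).

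### 4.2 Other losses and sampled matrices

For Theorem 2, we group the lines of a coarse residual by their loss. Within a group, any small fraction of the lines can be discarded at little cost. Lemma 6 then places a near-optimal correction in a max-norm ball.

For Theorem 3, the empirical line sums serve as weights, and we optimize an empirical objective over a max-norm ball.

## References

[Abb18] E. Abbe. Community detection and stochastic block models: recent developments. *JMLR*, 2018.

[BBB+19] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, D. Woodruff. A PTAS for $\ell_p$-low rank approximation. *SODA*, 2019.

[BBS17] Y. Baraud, L. Birgé, M. Sart. A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.*, 2017.

[BE85] R. Bar-Yehuda, S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Ann. Discrete Math.*, 1985.

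[CGK+17] F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, D. Woodruff. Algorithms for $\ell_p$ low-rank approximation. *ICML*, 2017.

[CLMW11] E. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? *J. ACM*, 2011.

[Del78] P. Delsarte. Bilinear forms over a finite field, with applications to coding theory. *J. Combin. Theory A*, 1978.

[DKK+16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[DKMZ11] A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.

[GV18] N. Gillis, S. Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Math. Oper. Res.*, 2018.

[HS17] S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.

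[JO20] A. Jain, A. Orlitsky. Linear-sample learning of low-rank distributions. arXiv:2010.00064, 2020.

[KK05] Q. Ke, T. Kanade. Robust $L_1$ norm factorization in the presence of outliers and missing data by alternative convex programming. *CVPR*, 2005.

[KLL+23] J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Matrix completion in almost-verification time. arXiv:2308.03661, 2023.

[SS05] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

[SS10] R. Salakhutdinov, N. Srebro. Collaborative filtering in a non-uniform world: learning with the weighted trace norm. *NIPS*, 2010.

[SWZ17] Z. Song, D. Woodruff, P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. *STOC*, 2017.

[SWZ19] Z. Song, D. Woodruff, P. Zhong. Towards a zero-one law for column subset selection. *NeurIPS*, 2019.

[TCK+26] R. Tang, J. Chhor, O. Klopp, A. Tsybakov, A. Zhang. Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858, 2026.

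[WY23] D. Woodruff, T. Yasuda. New subset selection algorithms for low rank approximation: offline and online. *STOC*, 2023.

## Appendix A. Preliminaries

We use four standard facts. Below, the $\xi_l$ are independent uniform signs.

1. *Singular values.* We have $\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y)$ and $\sigma_{i+j-1}(XY)\le\sigma_i(X)\sigma_j(Y)$.
2. *Grothendieck's inequality.* For every matrix $T$, we have $\sup_{K\in\mathcal K(1)}\langle T,K\rangle\le2\max_{x,y\in\{\pm1\}^k}x^\top Ty$.
3. *Contraction.* If each $\phi_l$ is $L_l$-Lipschitz, then over any bounded set of vectors $z$, we have $\mathbb E\sup_z\sum_l\xi_l\phi_l(z_l)\le\mathbb E\sup_z\sum_l\xi_lL_lz_l$.
4. *Johnson–Lindenstrauss.* Take $2k$ vectors of squared norm at most $b$, and $0<\zeta<1$. With probability at least $1-k^{-10}$, a random projection to dimension $O(\zeta^{-2}\log k)$ changes each of their inner products by at most $\zeta b$.

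The expected maximum of $4^k$ Rademacher sums, each of variance $V$, is at most $\sqrt{2V\ln4^k}$. Together with Facts 2 and 3, this gives the following bound of [SS05].

**Lemma 10.** *For any pairs $(i_l,j_l)$ and any $L_l$-Lipschitz functions $\phi_l$,*
$$\mathbb E\sup_{K\in\mathcal K(b)}\sum_l\xi_l\phi_l(K_{i_lj_l})\le4b\sqrt{k\sum\nolimits_lL_l^2}.$$

## Appendix B. Pseudo-code for the algorithm

**Reweighted Fit** $(A,r,t)$

1. If $\operatorname{rank}A\le r$ or $t\ge k$, return $A$. Otherwise set every weight to $\tau:=\sigma_{r+1}(A)/(2k)$. Solve all programs below to tolerance $\tau$.
2. *Phase 1.* While $R(A,w)$ has at least $2r$ singular values above $2$, step along the average of the profiles of all such singular values. Then set $B_0:=A^{(2r,w)}$.
3. *Phase 2.* Repeat:
   - Let $\Delta$ solve $\mathrm{Fit}(w,18r)$, and set $Z:=A-B_0-\Delta$.
   - If $\|Z\|_1\le|w|$, exit the loop.
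   - Let $s_l$ and $h_l$ be the singular values and profiles of $R(\Delta,w)$. Set $\mu:=\frac1{18r}\sum_ls_lh_l$.
   - Step along $\pi:=\dfrac{\ell(Z)}{4\|Z\|_1}+\dfrac\mu2$.
4. *Phase 3.* Set $w\leftarrow w+2\ell(Z)$, and let $\widehat\Delta$ solve $\mathrm{Fit}(w,45r)$.
5. Return $B:=B_0+\widehat\Delta^{(t,w)}$.

## Appendix C. Analysis of Reweighted Fit

### C.1 Proof of Lemma 8

Let $W$ be the total weight after some number of safe steps. We may assume $W\ge3\,\mathrm{OPT}$. Let $W_0$ be the total weight at the first time it was at least $3\,\mathrm{OPT}$. Then $W_0\le3(1+\beta)\mathrm{OPT}\le4\,\mathrm{OPT}$.

Consider the potential
$$\Psi(w):=\sum_i\min\{w_i,\ e_i+\beta W\}.$$
It is nondecreasing in $w$, and lies between $0$ and $2\,\mathrm{OPT}+2k\beta W$.

A step adds at most $\beta W$ to each line, so $\Psi$ counts in full all the weight added to underweighted lines. Once the total has reached $W_0$, this is at least $1/64$ of the weight added in each step. Therefore
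$$\frac{W-W_0}{64}\le2\,\mathrm{OPT}+\frac W{128}.$$
This gives $W\le2W_0+256\,\mathrm{OPT}\le264\,\mathrm{OPT}$. ∎

### C.2 Proof of Lemma 9

The matrix $(B^*-B_0)^\circ=(A-B_0)^\circ-E^\circ$ has rank at most $3r$. By (1), (2) and Lemma 5(d), its regularization has spectral norm at most $3$. Its nuclear norm is thus at most $9r$, which proves the first inequality.

The matrix $A-B_0-\Delta'$ equals $Z$ on the underweighted lines and $E$ everywhere else. This proves the second. ∎

### C.3 Every step is safe

The steps of Phase 1 are safe by Lemma 7.

Consider a step of Phase 2. Since $|\mu|\le1$, we have $1/2\le|\pi|\le1$. We may assume $|w|\ge3\,\mathrm{OPT}$, so that $\|Z\|_1>3\,\mathrm{OPT}$. If $\mu(S_w)>1/16$, then $\pi(S_w)>1/32$ and the step is safe.

Suppose instead that $\mu(S_w)\le1/16$. Let $u_l,v_l$ be the singular vectors of $R(\Delta,w)$. Let $u_l',v_l'$ be their restrictions to the underweighted rows and columns. Then
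$$\|u_lv_l^\top-(u_lv_l^\top)^\circ\|_*\le\|u_l'\|+\|v_l'\|\le2\sqrt{h_l(S_w)}.$$
By Cauchy–Schwarz,
$$\|R(\Delta-\Delta^\circ,w)\|_*\le2\sum_ls_l\sqrt{h_l(S_w)}\le36r\sqrt{\mu(S_w)}\le9r.$$
Hence the matrix $\Delta'$ of Lemma 9 is feasible for $\mathrm{Fit}(w,18r)$, and
$$\|Z\|_1\le\mathrm{OPT}+\sum_{i\in S_w}\ell_i(Z)+\tau.$$

Since $\sigma_{r+1}(A)\le\|E\|\le\mathrm{OPT}$, we have $\tau\le\mathrm{OPT}/(2k)$. Thus $\mathrm{OPT}+\tau\le\|Z\|_1/2$, and the sum above is at least $\|Z\|_1/2$. It follows that $\pi(S_w)\ge1/8$, so the step is safe.

### C.4 Proof of Theorem 1

**Running time.** The initial total weight is $\sigma_{r+1}(A)\le\mathrm{OPT}$. By Lemma 8, we have $|w|\le264\,\mathrm{OPT}$ throughout Phases 1 and 2.

The ordinary truncated SVD shows that $\mathrm{OPT}\le k^{3/2}\sigma_{r+1}(A)$. Each step multiplies $|w|$ by at least $1+\beta/2$. The two phases therefore end after $O(k\log k)$ steps.

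**Objectives.** Phase 3 adds total weight $4\|Z\|_1\le4|w|$. The final weights thus satisfy $|w|\le1320\,\mathrm{OPT}$.

Apply Lemma 9 with these final weights to the last $\Delta$ of Phase 2. By Lemma 5(d),
$$\|R(\Delta',w)\|_*\le2\cdot18r+9r=45r,$$
so $\Delta'$ is feasible in Phase 3.

Every underweighted line now satisfies $2\ell_i(Z)\le w_i<e_i$. Each entry lies on at most two underweighted lines, so
$$\sum_{i\in S_w}\ell_i(Z)\le\frac12\sum_{i\in S_w}e_i\le\|E-E^\circ\|_1.$$
Lemma 9 gives $\|A-B_0-\Delta'\|_1\le\|E\|_1$. Hence $\|A-B_0-\widehat\Delta\|_1\le\mathrm{OPT}+\tau$.

**Truncation.** By Lemma 5(c) and $t<k$,
$$\|A-B\|_1\le\mathrm{OPT}+\frac{\mathrm{OPT}}{2k}+\frac{660\cdot45\,r}{\sqrt t}\,\mathrm{OPT}\le\Big(1+\frac{30000\,r}{\sqrt t}\Big)\mathrm{OPT}.$$
The rank of $B$ is at most $2r+t$. ∎

## Appendix D. Proof of Theorem 2

Here $B^*$ is optimal for $L_g$, $E:=A-B^*$, and $\mathrm{OPT}:=L_g(E)$. Constants may depend on $a$. Convexity and the growth condition imply, for $0<\theta<1$,
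$$g\Big(\sum_{l=1}^mx_l\Big)\le m^a\sum_{l=1}^mg(x_l),\qquad g(x+y)\le(1-\theta)^{-a}g(x)+\theta^{-a}g(y).\tag{3}$$

### D.1 A coarse approximation

This step follows [CGK+17, SWZ19]. Suppose that $m>8r$ columns remain to be fitted. Choose a uniform set $T$ of $8r$ of them, and a uniform $j\in T$.

Among the columns of $B^*$ indexed by $T$, fix a maximum-volume basis. By Cramer's rule, it expresses the others with coefficients in $[-1,1]$. With probability at least $7/8$, column $j$ is outside this basis. With probability at least $7/8$, the columns of $E$ in $T$ have total loss at most $64r\,\mathrm{OPT}/m$.

When both events hold, (3) shows that the columns of $A$ in $T\setminus\{j\}$ fit column $j$ with loss at most $64r(r+1)^a\,\mathrm{OPT}/m$. By Markov's inequality, with probability at least $1/2$, a random set of $8r-1$ columns fits half of the remaining columns this well.

Try $O(\log k)$ such sets, solving each regression within a factor $2$. Keep the set whose best $\lceil m/2\rceil$ fits have the least total loss, and remove those fitted columns. Repeat until at most $8r$ columns remain, and fit these exactly. With probability at least $1-k^{-3}$, this yields $B_0$ of rank $O(r\log k)$ with
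$$W:=L_g(A-B_0)\le\kappa\,\mathrm{OPT},\qquad\kappa=O(r^{a+1}\log k).$$
If $W=0$, return $B_0$.

### D.2 The correction

Let $Z:=A-B_0$. Put the rows of $Z$ with loss at most $W/k$ in one group. Group the other rows so that losses within a group differ by a factor of at most $2$. Group the columns in the same way. This divides the matrix into $N=O(\log^2k)$ blocks.

Let $\rho:=r+\operatorname{rank}B_0$, and let $\delta\in(0,1)$ be chosen below. For a block of size $m_1\times m_2$, define $s>0$ by
$$m_1m_2\,g(s)=2^{a+1}W.$$
Minimize $L_g(Z-\Delta)$, to tolerance $\delta W$, subject to each block of $\Delta$ lying in its own ball $\mathcal K(\rho s/\delta^2)$.

We claim that the minimum is at most $\mathrm{OPT}+8N\delta W$. If $W\le\mathrm{OPT}$, then $\Delta=0$ shows this.

Otherwise, $\Delta^*:=B^*-B_0$ has rank at most $\rho$, and $L_g(\Delta^*)\le2^{a+1}W$ by (3). By Jensen's inequality, the average of $|\Delta^*|$ over a block is at most $s$. Within that block, zero the lines on which the average exceeds $s/\delta$. This affects at most a $\delta$ fraction of its rows and of its columns.

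Now apply Lemma 6 with uniform $u,v$ and $c=m_1m_2s/\delta$. After zeroing at most a $2\delta$ fraction of the block's rows and columns in total, we obtain a matrix in $\mathcal K(\rho s/\delta^2)$.

By the grouping, the zeroed rows carry loss at most $4\delta W$ in $Z$, and so do the zeroed columns. The new residual equals $Z$ on these lines and $E$ elsewhere. Summing over the blocks proves the claim.

### D.3 Reducing the rank

By Fact 4, we can replace each block of the solution by a matrix of rank $O(\rho^2\delta^{-6}\log k)$ while changing every entry by at most $\delta s$. The change has loss at most $m_1m_2\,g(\delta s)\le2^{a+1}\delta W$ per block.

Let $B$ be $B_0$ plus the rounded blocks. By (3),
$$L_g(A-B)\le(1-\theta)^{-a}(\mathrm{OPT}+9N\delta W)+\theta^{-a}2^{a+1}N\delta W.$$
Take $\theta=\epsilon/(8a)$, and let $\delta$ be a sufficiently small constant times $\epsilon^{a+1}/(N\kappa)$. The right side is then at most $(1+\epsilon)\mathrm{OPT}$, and $B$ has rank $\mathrm{poly}(r,\log k,1/\epsilon)$. ∎

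## Appendix E. Proof of Theorem 3

We prove the bounds with $O(\epsilon)$ in place of $\epsilon$, which affects only $C$.

### E.1 Collaborative filtering

One sample at rate $p$ can simulate two independent samples at rate $p':=p/2$. Let $W:=\|A\|_1$.

**Weights.** The first sample gives unbiased estimates $\hat\ell_i$ of the line norms $\ell_i(A)$, with variances at most $\ell_i(A)/p'$. Thus
$$\mathbb E\|\hat\ell-\ell(A)\|_1\le2\sqrt{kW/p'}.$$
With probability at least $0.95$, this distance is at most $\epsilon W$. Condition on such a sample.

Let $\widehat W:=|\hat\ell|/2$, which lies in $[W/2,2W]$. For rows set $u_i:=\frac12(\hat\ell_i/\widehat W+1/k)$, and define $v$ likewise for columns. Let
$$\mathcal B:=\big\{B\in[0,1]^{k\times k}:\ B_{ij}=u_iv_jK_{ij},\ K\in\mathcal K(8r\widehat W/\epsilon)\big\}.$$

**The class contains a good matrix.** Form $A'$ by zeroing the lines with $\ell_i(A)>2\hat\ell_i$. Then $\|A-A'\|_1\le2\epsilon W$. Let $F$ be a best approximation of $A'$ with rank at most $r$ and entries in $[0,1]$. It satisfies $\|A-F\|_1\le\mathrm{OPT}_r(A)+4\epsilon W$.

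We have $\ell(F)\le2\ell(A')$, since zeroing a line that violates this would improve $F$. Hence $\ell(F)\le8\widehat W(u,v)$. Lemma 6 with $\delta=\epsilon$ gives a matrix of $\mathcal B$ within $16\epsilon\widehat W$ of $F$.

**Estimation.** For $B\in\mathcal B$,
$$\|A-B\|_1=W+\sum_{i,j}B_{ij}-2\sum_{i,j}\min(A_{ij},B_{ij}).\tag{4}$$
Call a pair $(i,j)$ *light* if $u_iv_j\le1/(\epsilon\widehat W)$. At most $\epsilon\widehat W$ pairs are not light, so omitting them changes the last sum by $O(\epsilon W)$.

Estimate the last sum by adding its light terms in the second sample and dividing by $p'$. Over the light pairs, $\sum(u_iv_j)^2\le1/(\epsilon\widehat W)$. By symmetrization and Lemma 10, the expected largest estimation error over $\mathcal B$ is
$$O\Big(\frac1{p'}\cdot\frac{r\widehat W}\epsilon\sqrt{\frac{kp'}{\epsilon\widehat W}}\Big)=O\Big(W\sqrt{\frac{kr^2}{\epsilon^3pW}}\Big).$$
With probability at least $0.95$, this error is at most $\epsilon W$.

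The resulting estimate of (4) is convex in $B$. Minimizing it over $\mathcal B$, to tolerance $\epsilon\widehat W$, gives error at most $\mathrm{OPT}_r(A)+O(\epsilon W)$. ∎

### E.2 Distribution matrices

Let $\delta:=\epsilon^2$ and $\eta:=\mathrm{OPT}_r(P)$. Split the $n\ge Ckr^2/\delta^6$ samples into two halves.

**Weights.** With probability at least $1-e^{-2k}$, both empirical marginals of the first half are within $L_1$ distance $\delta$ of those of $P$. Let $u,v$ be their averages with the uniform distribution. Write $\langle K\rangle:=\sum_{i,j}u_iv_jK_{ij}$, and let
$$\mathcal C:=\{K\in\mathcal K(5r/\delta):\ K_{ij}\ge\delta\text{ for all }i,j\}.$$

**The class contains a good matrix.** Take an optimal rank-$r$ distribution. Zero the lines on which its marginal exceeds twice the empirical one. This removes mass $O(\eta+\delta)$ and leaves line norms at most $4(u,v)$.

Apply Lemma 6, and add $\delta$ to every entry of the resulting $K$. We obtain $K^*\in\mathcal C$ with $\langle K^*\rangle\le2$ and
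$$\sum_{i,j}|P_{ij}-u_iv_jK^*_{ij}|=O(\eta+\delta).\tag{5}$$

**Efficient estimation.** Let $\widehat{\mathbb E}$ denote the average over the second half. All matrix operations below are entrywise. Let $\widehat K$ maximize the concave function $\widehat{\mathbb E}\log K-\langle K\rangle$ over $\mathcal C$, to tolerance $\delta$.

In the spirit of [BBS17], we analyze it through the bounded tests
$$\psi_K:=\frac{K^*-K}{K^*+K}.$$
Compare $\widehat K$ with $(K^*+\widehat K)/2$, and use $\log y\ge1-1/y$. This gives
$$\widehat{\mathbb E}\,\psi_{\widehat K}\le\tfrac12\langle K^*-\widehat K\rangle+\delta.$$

The test $\psi_K$ is bounded by $1$ and is $(1/\delta)$-Lipschitz in $K\ge\delta$. By symmetrization, Lemma 10 and the bounded-differences inequality, with probability at least $1-e^{-2k}$,
$$\sup_{K\in\mathcal C}\big|\widehat{\mathbb E}\psi_K-\mathbb E_P\psi_K\big|=O\big(r\delta^{-2}\sqrt{k/n}\big)=O(\delta).$$
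Combining the last two displays with (5),
$$\frac12\Big\langle\frac{(K^*-\widehat K)^2}{K^*+\widehat K}\Big\rangle=\langle K^*\psi_{\widehat K}\rangle-\tfrac12\langle K^*-\widehat K\rangle=O(\eta+\delta).$$

Let $T:=\langle|K^*-\widehat K|\rangle$. Cauchy–Schwarz gives $T^2\le O(\eta+\delta)(4+T)$, so $T=O(\sqrt{\eta+\delta})$. Normalizing $u_iv_j\widehat K_{ij}$ to a distribution at most doubles its distance from $P$. This proves the first claim.

**Inefficient estimation.** For $K_1,K_2\in\mathcal C$, let $\phi$ be $(K_1-K_2)/\delta$ clipped to $[-1,1]$. The same uniform deviation bound holds for these tests.

Choose $K\in\mathcal C$ minimizing $\sup_\phi|\widehat{\mathbb E}\phi-\langle K\phi\rangle|$. By (5), the value at $K^*$ is $O(\eta+\delta)$. Using the test built from $K$ and $K^*$,
$$\langle|K-K^*|\rangle\le\langle(K-K^*)\phi\rangle+\delta=O(\eta+\delta).$$
Normalizing as before proves the second claim. ∎

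## Appendix F. Counterexample: proof of Theorem 4

We construct a kernel with extremely small nontrivial eigenvalues that is nevertheless $L_1$-close to a low-rank kernel. It is an eigenfunction of Delsarte's bilinear-forms scheme [Del78].

Fix an odd integer $t>\max(c,2)$, and set $\gamma:=1/(2t^2+2)$. We choose a large prime $q$, and then a large integer $m$. The labels are the $m\times m$ matrices over $\mathbb F_q$.

Let $\binom ab_q$ be the number of $b$-dimensional subspaces of $\mathbb F_q^a$. Uniformly in $0\le b\le a$,
$$\binom ab_q=q^{b(a-b)}(1+O(1/q)).$$

**The function.** Let $\chi$ be a nontrivial additive character of $\mathbb F_q$, and define
$$F(X):=\frac{(-1)^t}{q^{\binom t2}\binom mt_q}\sum_{\operatorname{rank}S=t}\chi(\operatorname{tr}XS).$$
Let $N_i(X)$ count the $i$-dimensional subspaces of $\ker X$.

For a subspace $V$, the sum of $\chi(\operatorname{tr}XS)$ over all $S$ with columns in $V$ equals $q^{m\dim V}$ if $V\subseteq\ker X$, and $0$ otherwise. The Möbius function of the subspace lattice at codimension $h$ is $(-1)^hq^{\binom h2}$. Each $i$-dimensional subspace lies in $\binom{m-i}{t-i}_q$ subspaces of dimension $t$. Möbius inversion therefore gives
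$$F=\sum_{i=0}^t(-1)^ic_iN_i,\qquad c_i=q^{\binom{t-i}2-\binom t2+mi}\,\frac{\binom{m-i}{t-i}_q}{\binom mt_q}=q^{i(i+1)/2}(1+O(1/q)),$$
with $c_0=1$. We need three properties of $F$.

*It is bounded above.* Let $j:=\dim\ker X$. For $i\le\min(j,t)$,
$$c_iN_i(X)=q^{ij-i(i-1)/2}(1+O(1/q)),$$
and the remaining terms vanish. For large $q$ these terms increase with $i$. Hence $F(X)$ has the sign of its last term and at most that term's magnitude. Since $t$ is odd, $F(X)\le0$ when $j\ge t$. When $j<t$, we have $F(X)\le2q^{t(t-1)/2}\le q^{t^2}/2$.

*It is far from zero.* We have $F=1$ on invertible matrices. Thus $\mathbb E|F|\ge0.9$ for large $q$.

*It is close to low rank.* Let $G:=1-c_1N_1$. Since $\mathbb EN_i=\binom mi_qq^{-mi}=O(q^{-i^2})$,
$$\mathbb E|F-G|\le\sum_{i\ge2}O\big(q^{-i(i-1)/2}\big)=O(1/q).$$
The matrix $N_1(X-Y)$ is a sum of fewer than $q^m$ matrices $\mathbf 1[Xv=Yv]$, each of real rank at most $q^m$.

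**The kernel.** Let $\alpha:=q^{-t^2}$ and
$$K(X,Y):=1-\alpha F(X-Y).$$
This kernel is symmetric and at least $1/2$. The character expansion of $F$ shows that its rows have average $1$ and that $\lambda\le q^{-t(m-t)}$.

The kernel $1-\alpha G(X-Y)$ is nonnegative and has rank at most $r:=q^{2m}$.

Let $P$ be the distribution generated by $K$ as in the conjecture, and let $U$ be uniform on $[k]\times[k]$. As $k\to\infty$ the label frequencies converge, so with probability tending to $1$,
$$\|P-U\|_1\ge0.8\,\alpha,\qquad\mathrm{OPT}_r(P)=O(\alpha/q).$$
By the choice of $\gamma$, we get $\mathrm{OPT}_r(P)^{1-\gamma}=O(\alpha/\sqrt q)$.

**The test.** Suppose the algorithm in Theorem 4 exists, and set $\epsilon:=\alpha/20$. For $q$ large enough in terms of $C$, its error on $P$ is at most $\alpha/10$.

Let $d:=2\lceil(r/\epsilon)^c\rceil$. For fixed $q$ and $t$, we have $d\lambda^2=O(q^{-2m(t-c)})$, which is below $1$ for large $m$.

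Given $dk$ samples, run the algorithm on the first half to obtain $Q$. Let $T:=\{(i,j):Q_{ij}>k^{-2}\}$. Declare that the samples come from $P$ if the fraction of the second half lying in $T$ exceeds $U(T)+\alpha/10$.

For uniform samples, this happens with probability tending to $0$. For samples from $P$, with probability tending to $1$,
$$P(T)-U(T)\ge\tfrac12\|Q-U\|_1-\tfrac12\|P-Q\|_1\ge0.3\,\alpha,$$
and the test then declares $P$ with probability tending to $1$. This contradicts the conjecture. ∎

## Appendix G. Linear algebra proofs

### G.1 Proof of Lemma 5

Below, $i$ indexes rows and $j$ indexes columns.

(a) For unit vectors $x,y$,
$$|x^\top R(X,w)y|\le\frac12\sum_{i,j}|X_{ij}|\Big(\frac{x_i^2}{w_i}+\frac{y_j^2}{w_j}\Big)\le c.$$

(b) By Cauchy–Schwarz,
$$\|X\|_1\le\Big(\sum_iw_i\sum_jw_j\Big)^{1/2}\|R(X,w)\|_F\le\frac{|w|}2\|R(X,w)\|_F.$$

(c) The singular values of $R(X,w)$ satisfy $\sum_{l>t}\sigma_l^2\le\sigma_{t+1}\nu\le\nu^2/t$. Apply (b).

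(d) Both operations multiply $R(X,w)$ on each side by a matrix of spectral norm at most $1$. ∎

### G.2 Proof of Lemma 6

By Lemma 5(a), the matrix $R(X,(u,v))$ has nuclear norm at most $c\rho$. Its SVD therefore factors it as $YZ^\top$ with $\|Y\|_F^2,\|Z\|_F^2\le c\rho$.

Divide the rows of $Y$ and $Z$ to get $x_i:=Y_i/\sqrt{u_i}$ and $y_j:=Z_j/\sqrt{v_j}$. Then
$$X_{ij}=u_iv_j\langle x_i,y_j\rangle,\qquad\sum_iu_i\|x_i\|^2\le c\rho,\qquad\sum_jv_j\|y_j\|^2\le c\rho.$$
Zero the vectors whose squared norm exceeds $c\rho/\delta$. Markov's inequality bounds their mass on each side by $\delta$. ∎

### G.3 Proof of Lemma 7

Write $Y:=R(A,w)=U\Sigma V^\top+Y'$, where $\Sigma$ holds the $m$ singular values above $2$. Then
$$\|Y'\|\le2,\qquad U^\top Y'=0,\qquad Y'V=0.$$
Let $\Pi_1,\Pi_2$ be the coordinate projections onto the underweighted rows and columns. Set
$$G_1:=U^\top(I-\Pi_1)U,\qquad G_2:=V^\top(I-\Pi_2)V.$$
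Since $Y^\circ=(I-\Pi_1)Y(I-\Pi_2)$,
$$U^\top Y^\circ V=G_1\Sigma G_2+(\Pi_1U)^\top Y'(\Pi_2V).\tag{6}$$

Let $n_1,n_2$ count the singular values of $\Pi_1U$ and $\Pi_2V$ above $1/\sqrt8$, and let $n:=n_1+n_2$. Then
$$n\le8\big(\|\Pi_1U\|_F^2+\|\Pi_2V\|_F^2\big)=16m\,\pi(S_w).$$

Each $G_l$ has all but $n_l$ eigenvalues at least $7/8$. Call the span of the corresponding eigenvectors its *large eigenspace*. Consider the vectors $x$ in the large eigenspace of $G_2$ for which $\Sigma G_2x$ lies in the large eigenspace of $G_1$. They form a subspace of dimension at least $m-n$, on which
$$\|G_1\Sigma G_2x\|\ge\frac78\cdot2\cdot\frac78\,\|x\|=\frac{49}{32}\|x\|.$$

By Fact 1, the $(n+1)$st singular value of the last term in (6) is at most $2/8$. If $m>2n$, Fact 1 then gives
$$\sigma_{m-2n}(Y^\circ)\ge\frac{49}{32}-\frac14>1.$$

On the other hand, $\sigma_{r+1}(Y^\circ)\le1$ by (1). Hence in all cases $m-2n\le r\le m/2$. Thus $n\ge m/4$, and so $\pi(S_w)\ge1/64$. ∎
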